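# Optimal Rates of Deterministic Resolvent Algorithms with a Frozen Additive Coupling for (A, η)-Accretive Inclusions in Hilbert Space

Claude

*Autonomous unpublished manuscript*

The Ishikawa-hybrid proximal point algorithm of Li, Xu, and Jin evaluates the resolvent twice for each evaluation of the coupling mapping. The best rate that such freezing allows is determined for inclusions in an infinite-dimensional Hilbert space that reduce to $x=R(Sx+Gx)$, where $R$ is nonexpansive and $S,G$ have Lipschitz constants $a,b>0$ with $a+b<1$. For every integer ratio of resolvent evaluations to coupling evaluations, the optimal worst-case rate of deterministic algorithms is found in closed form. For any number of summands and any prescribed schedule of evaluations, the minimax error is identified exactly, together with an algorithm that attains it. In nonseparable $\ell_1$, by contrast, the plain frozen iteration is optimal up to a constant factor.

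## 1. Introduction

Lan, Cho, and Verma [2] introduced $(A,\eta)$-accretive mappings and their resolvents, and Verma [3] studied a hybrid proximal point algorithm in the corresponding Hilbert space framework. Li, Xu, and Jin [1] proposed a two-step algorithm for the inclusion $u\in N(Q(x),g(x))+M(Q(x))$. Its second step updates the first argument of $N$ but keeps the old value $g(x_n)$ in the second. This raises a question: how fast can an algorithm converge if it evaluates $g$ less often than the resolvent?

The corresponding question for a single mapping is well understood; see Nemirovsky [4] and Sikorski [5]. Park and Ryu [6] found the exact complexity of contractive fixed point problems in Hilbert space, Jang and Ryu [7] showed that derivatives do not lower it, and Bravo, Cominetti, and Lee [8] optimized Halpern's iteration in normed spaces. In particular, the geometric factor of the Picard iteration cannot be improved for one contraction in infinite dimension.

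For several mappings, iterations with stale values are classical [9]. In convex minimization, Lan [10] showed how to skip expensive gradients, Woodworth and Srebro [11] found the order of complexity of finite sums, and Jang, Das Gupta, and Ryu [12] found an exactly optimal method with two oracles. Randomized incremental methods for operators were studied by Davis [13]. To our knowledge, the optimal rate for contractions evaluated at different frequencies has not been determined.

In this paper it is determined for $Q=I$ and additive $N$ in infinite-dimensional Hilbert space. The contraction constant of [1] then splits as $a+b$, where $b$ is the contribution of $g$. With an integer number $d$ of resolvent evaluations per evaluation of $g$, the best worst-case factor per evaluation of $g$ is

$$\theta(d)=\max\left\{\frac{\cosh\frac{d\omega-\sigma}{2}}{\cosh\frac{d\omega+\sigma}{2}},\ \frac b{1-a}\right\},\tag{1.1}$$

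where $\omega,\sigma>0$ are given by

$$\cosh\omega=\frac{1+a^2-b^2}{2a},\qquad \cosh\sigma=\frac{1+b^2-a^2}{2b}.\tag{1.2}$$

The lower bound covers all deterministic algorithms, including those that decide adaptively when to evaluate $g$ (Theorem 4.3). It follows that no choice of relaxation parameters in $[0,1]$ makes the algorithm of [1] optimal. It also follows that finitely many resolvent steps achieve the factor $b/(1-a)$, which is the factor obtained by solving each frozen problem exactly.

The upper bound comes from an algorithm that is exactly minimax optimal for every prescribed schedule and any number of summands (Theorem 4.2). The gain over the plain frozen iteration disappears in nonseparable $\ell_1$ (Theorem 3.5).

## 2. Preliminaries

Unless another space is named, $X$ is an infinite-dimensional real Hilbert space. We consider the problem of [1] with $Q=I$ and $N(y,v)=N_1(y)+N_2(v)$: find $x\in X$ such that

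$$u\in N_1(x)+N_2(g(x))+M(x).\tag{2.1}$$

In this setting the hypotheses of [1] are as follows. The mappings $A,N_1,N_2,g$ are Lipschitz with constants $\alpha,\mu,\nu,\varphi$, and $\|\eta(x,y)\|\le\tau\|x-y\|$. The mapping $A+\rho M$ is onto for all $\rho>0$. Finally, for $v\in M(x)$ and $v'\in M(y)$,

$$\begin{gathered}\langle Ax-Ay,\eta(x,y)\rangle\ge r\|x-y\|^2,\qquad \langle v-v',\eta(x,y)\rangle\ge-m\|x-y\|^2,\\ \langle N_1x-N_1y,Ax-Ay\rangle\ge-\psi\|N_1x-N_1y\|^2+\kappa\|x-y\|^2.\end{gathered}\tag{2.2}$$

**Lemma 2.1** (see [2]). *For $0<\rho<r/m$, the resolvent $(A+\rho M)^{-1}$ is single valued and Lipschitz with constant $L=\tau/(r-m\rho)$.*

Put $R(z)=(A+\rho M)^{-1}(z/L)$, $S=L(A-\rho N_1)$, and $G=L\rho(u-N_2\circ g)$. Then (2.1) becomes

$$x=R(Sx+Gx).\tag{2.3}$$

Here $R$ is nonexpansive, and $S,G$ have Lipschitz constants

$$a=L\left(\alpha^2+\rho^2\mu^2+2\rho\psi\mu^2-2\rho\kappa\right)^{1/2},\qquad b=L\rho\nu\varphi.\tag{2.4}$$

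Condition (3.2) of [1] says exactly that $a+b<1$. More generally, we consider

$$x=R(T_1x+\dots+T_px),\tag{2.5}$$

where $R$ is nonexpansive, $T_i$ is $h_i$-Lipschitz, $h_i>0$, and $h=\sum h_i<1$. Its unique solution is denoted by $x^*$. Problem (2.3) is the case $(T_1,T_2)=(S,G)$.

*Definition 2.2.* A *method with $n$ stages* starts from a point $x_0$. In each stage it makes a bounded number of evaluations of the $T_i$, followed by one evaluation of $R$. The mappings to be evaluated, the evaluation points, and the output $\hat x$ are arbitrary deterministic functions of $x_0$ and the earlier answers.

The *schedule* is $\mathcal I=(I_1,\dots,I_n)$, where $I_j$ is the set of indices $i$ evaluated in stage $j$. The *error* of the method is the supremum of $\|\hat x-x^*\|/\|x_0-x^*\|$ over all problems with the given constants and all $x_0\ne x^*$.

*Definition 2.3.* Restrictions on a method are to be obeyed whatever answers it receives.

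(i) For (2.3) and $1\le k\le n$, $\mathcal E(n,k)$ is the infimum of the errors of methods with $n$ stages that evaluate $G$ in at most $k$ of them. These stages may be chosen adaptively.

(ii) For (2.5) and prescribed nonempty sets $I_j$, $\mathcal E(\mathcal I)$ is the infimum of the errors of methods that use only indices from $I_j$ in stage $j$.

The *balanced partition* of $n$ consists of $k$ integers $d_1,\dots,d_k\in\{\lfloor n/k\rfloor,\lceil n/k\rceil\}$ with sum $n$. If $f$ is positive, decreasing, and log-convex, this partition minimizes $\prod f(d_s)$ among all $k$-tuples of nonnegative integers with sum at most $n$.

Both right-hand sides in (1.2) exceed $1$, because $a+b<1$. For $d\ge0$ and $q\ge1$, put

$$\Phi(d)=\frac{\cosh\frac{d\omega-\sigma}{2}}{\cosh\frac{d\omega+\sigma}{2}},\qquad \Psi_q(d)=a^{qd}+b^q\,\frac{1-a^{qd}}{1-a^q},\qquad d_*=1+\frac\sigma\omega.\tag{2.6}$$

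*Remark 2.4.* In any Banach space, $d$ steps of the *frozen iteration* $x_j=R(Sx_{j-1}+Gx_0)$ multiply the distance to $x^*$ by at most $\Psi_1(d)$. This follows from the triangle inequality.

**Lemma 2.5.** (i) *For all real $y$,*

$$a\cosh(y-\omega)+b\cosh(y+\sigma)=\cosh y.\tag{2.7}$$

(ii) *$\Phi$ is strictly decreasing and log-convex, $\Phi(0)=1$, $\Phi\ge e^{-\sigma}$, and $\Phi(d_*)=b/(1-a)$. Hence $\theta(d)=\Phi(\min\{d,d_*\})$.*

(iii) *Let $d\ge1$ be an integer, $t=(d\omega+\sigma)/2$, and $u_l=\cosh(t-l\omega)/\cosh t$. Then $u_0=1$, $u_d=\Phi(d)$, and*

$$u_l=au_{l-1}+bu_{d-l}\quad(1\le l\le d),\qquad \sum_{l=1}^d u_l\le\frac2{1-e^{-\omega}}.\tag{2.8}$$

(iv) *$\Phi(1)=a+b$, $\Phi(2)=b+a^2/(1-b)$, and $\theta(d)<\Psi_1(d)$ for integers $d\ge2$.*

*Proof.* By (1.2), $a\cosh\omega+b\cosh\sigma=1$ and $a\cosh\omega-b\cosh\sigma=a^2-b^2$. Multiplying these gives $a\sinh\omega=b\sinh\sigma$, and (i) follows from the addition formula.

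Taking $y=\omega/2$ in (2.7) gives the value of $\Phi(d_*)$. The rest of (ii) holds because $(\log\cosh)'=\tanh$ is increasing and bounded by $1$ in absolute value, while $(\log\cosh)''(y)$ decreases in $|y|$.

Taking $y=l\omega-t$ in (2.7) gives the recurrence in (iii). The estimate follows from $u_l\le e^{-l\omega}+e^{-(d-l)\omega}$.

Solving the recurrence for $d=1,2$ gives the values in (iv). Since $u_l<1$ for $1\le l\le d$, we have $u_l\le au_{l-1}+b$, with strict inequality for $l<d$. Thus $\Phi(d)<\Psi_1(d)$ for $d\ge2$. Also $b/(1-a)<\Psi_1(d)$. □

## 3. The Existence of Worst-Case Problems

The worst-case problems constructed below in Hilbert space have an orthogonal $R$. We first show that such problems belong to the framework of [1].

**Lemma 3.1.** *Let $R$ in (2.3) be orthogonal. There is an inclusion (2.1) with the same solution that satisfies the hypotheses of Section 2, with constants (2.4) arbitrarily close to $a,b$. Its resolvent, $A-\rho N_1$, and $g$ can be evaluated by one evaluation of $R$, $S$, and $G$, respectively.*

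*Proof.* Fix linear isometries $J,K:X\to X$ whose ranges are orthogonal complements. Let $t>0$, $\rho=1$, $u=0$, and

$$\begin{gathered}A=(J+tK)R^{-1},\qquad \eta(x,y)=JR^{-1}(x-y),\qquad M(x)=K(X),\\ N_1=A-(J-t^{-1}K)S,\qquad N_2=-J,\qquad g=G.\end{gathered}\tag{3.1}$$

The resolvent is $RJ^*$ for every positive parameter, and (2.1) is equivalent to $R^{-1}x=Sx+Gx$.

The ranges of $J+tK$ and $J-t^{-1}K$ are orthogonal. Hence the hypotheses hold with

$$\tau=r=\nu=1,\qquad \varphi=b,\qquad \alpha^2=\kappa=1+t^2,\qquad \mu^2=\alpha^2+(1+t^{-2})a^2,$$

and with arbitrary $m,\psi>0$. Since $\alpha^2+\mu^2-2\kappa=(1+t^{-2})a^2$, it suffices to take $t$ large and then $m,\psi$ small. □

Sequences in $\ell_2$ are indexed from $0$. Let $E_j$ be the space of sequences supported on $\{0,\dots,j-1\}$, with $E_0=\{0\}$, and let $P_j$ be the orthogonal projection onto $E_j^\perp$. The next lemma is a form of the standard resisting oracle argument [4, 6].

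**Lemma 3.2.** *Consider a method with $n$ stages. Suppose that $h_i$-Lipschitz mappings $F_i:\ell_2\to\ell_2$ are assigned to each schedule that it can produce, subject to the following condition.*

> (C) *If $i\in I_j$, then $F_i(E_{j-1})\subset E_j$, and the restriction of $F_i$ to $E_{j-1}$ depends on the schedule only through $\{l\le j:i\in I_l\}$.*

*Suppose also that, for each such schedule, the fixed point $\xi$ of $\sum F_i$ is nonzero and satisfies $\|P_n\xi\|\ge\varepsilon\|\xi\|$. Then the error of the method is at least $\varepsilon$, even on problems with $R$ orthogonal.*

*If the evaluations of the $T_i$ in each stage are all requested simultaneously, one can take $R=I$.*

*Proof.* Take $x_0=0$. We choose an orthonormal system $f_0,e_0,f_1,e_1,\dots$ while the method runs. The vector $f_{j-1}$ is chosen at the beginning of stage $j$, and $e_{j-1}$ is chosen after the argument of $R$ in that stage has been announced. Each new vector is orthogonal to all evaluation points announced so far. The vectors with index at least $n$ are chosen at the end, orthogonal to the output as well.

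Let $U\xi=\sum\xi_le_l$ and $V\xi=\sum\xi_lf_l$. The final problem has $T_i=VF_iU^*$. Its mapping $R$ exchanges $e_l$ with $f_l$ and fixes the orthogonal complement of the system.

The answers of this problem are available when they are requested. Indeed, if $T_i$ is evaluated at $x$ in stage $j$, then $U^*x$ lies in $E_{j-1}$ and is already known. By (C), $T_ix$ is a known combination of $f_0,\dots,f_{j-1}$. If $R$ is evaluated at $z$ in stage $j$, the answer is

$$Rz=z+\sum_{l<j}\langle z,f_l-e_l\rangle(e_l-f_l).$$

The solution is $x^*=U\xi$, so $\|\hat x-x^*\|\ge\|P_n\xi\|\ge\varepsilon\|x^*\|$.

For simultaneous requests, choose $e_{j-1}=f_{j-1}$ after the requests of stage $j$, and take $R=I$. □

In the main example, $S$ is a shift, and $G$ reverses the order of the coordinates discovered between two of its evaluations. The length of such a block is needed only when the block ends, so adaptive schedules are covered.

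**Theorem 3.3.** *There is $c=c(a,b)>0$ such that, for $1\le k\le n$ and the balanced partition of $n$,*

$$\mathcal E(n,k)\ge c\,\max\left\{\prod_{s=1}^k\Phi(d_s),\ \Big(\frac b{1-a}\Big)^k\right\}.\tag{3.2}$$

*Proof.* Call $1$, $n+1$, and the stages in which $G$ is evaluated the *cuts*. Consecutive cuts $j<j'$ bound a block of length $d=j'-j$. There are at most $k+1$ blocks, and their total length is $n$.

Let $F_1\xi=(1,a\xi_0,a\xi_1,\dots)$. On each block put

$$(F_2\xi)_{j-1+l}=b\,\xi_{j-1+d-l}\qquad(1\le l\le d),\tag{3.3}$$

and let the other coordinates of $F_2\xi$ vanish. No input coordinate is used twice, so $F_2$ is $b$-Lipschitz. The block sends the coordinates $j-1,\dots,j'-2$ to the coordinates $j,\dots,j'-1$, so (C) holds.

By Lemma 2.5(iii), the fixed point of $F_1+F_2$ is given by $\xi_0=1$, by $\xi_{j-1+l}=\xi_{j-1}u_l$ on each block, and by $\xi_l=a\xi_{l-1}$ for $l>n$. Across a block it is multiplied by $\Phi(d)\le a+b$. Therefore

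$$\|\xi\|\le\sum_l\xi_l\le\frac1{1-a}+\frac{2}{(1-e^{-\omega})(1-a-b)}.$$

The first block contributes a factor of at least $e^{-\sigma}$ to $\xi_n$. By log-convexity, the other blocks contribute at least $\prod\Phi(d_s)$. Lemma 3.2 gives the first bound.

For the second bound, let $F_1\xi=a\xi+(1,0,0,\dots)$. Let $(F_2\xi)_{j'-1}=b\xi_{j-1}$ for consecutive cuts, with all other coordinates zero. Condition (C) again holds. The fixed point is supported on the indices $j-1$ with $j$ a cut, where it is geometric with ratio $\varrho=b/(1-a)<1$. Hence $\xi_n\ge\varrho^{k+1}(1-\varrho^2)^{1/2}\|\xi\|$, and Lemma 3.2 applies. □

For prescribed schedules we need an interpolation result. It is a version of Lance's theorem for nest algebras [14], and we include a direct proof.

**Lemma 3.4.** *Let $\mathcal I$ be prescribed. Suppose that $t_i\in\ell_2$, $\xi=t_1+\dots+t_p\ne0$, and*

$$\|P_jt_i\|\le h_i\|P_{j-1}\xi\|\qquad\text{whenever } i\in I_j.\tag{3.4}$$

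*Then $\mathcal E(\mathcal I)\ge\|P_n\xi\|/\|\xi\|$.*

*Proof.* By Lemma 3.2, it suffices to find $h_i$-Lipschitz mappings satisfying (C) and $F_i\xi=t_i$. If $i$ is never used, take $F_i$ constant.

Otherwise, let $j_1<j_2<\cdots$ be the stages of $i$, followed by $\infty$, and put $P_\infty=0$. Define

$$\begin{aligned}\xi^s&=(P_{j_s-1}-P_{j_{s+1}-1})\xi,& D_s&=\big[h_i^2\|P_{j_{s+1}-1}\xi\|^2,\ h_i^2\|P_{j_s-1}\xi\|^2\big),\\ t^s&=(P_{j_s}-P_{j_{s+1}})t_i,& D'_s&=\big[\|P_{j_{s+1}}t_i\|^2,\ \|P_{j_s}t_i\|^2\big).\end{aligned}$$

Let the linear map $B:\ell_2\to L_2(0,\infty)$ send each $\xi^s$ to the indicator of $D_s$ and vanish on the orthogonal complement of these vectors. Define $B'$ in the same way from $t^s$ and $D_s'$. Then $\|B\|\le h_i$ and $\|B'\|\le1$.

By (3.4), $B\xi=1$ on every $D'_s$, so $B'^*B\xi=P_{j_1}t_i$. If $x\in E_{j_s-1}$, then $Bx$ vanishes on $[0,h_i^2\|P_{j_s-1}\xi\|^2)$. This interval contains $D'_l$ for all $l\ge s$, so $B'^*Bx\in E_{j_s}$. Thus

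$$F_ix=t_i-P_{j_1}t_i+B'^*Bx$$

has the required properties. □

The last example concerns $\ell_q(\Gamma)$, which is $q$-uniformly smooth for $1<q\le2$. Here the class of problems is specified by the Lipschitz constants alone.

**Theorem 3.5.** *Let $X=\ell_q(\Gamma)$, where $\Gamma$ is uncountable and $1\le q\le2$. For every method there is a problem (2.5) on which $\|\hat x-x^*\|^q\ge\varepsilon_n\|x_0-x^*\|^q>0$, where*

$$\varepsilon_0=1,\qquad \varepsilon_j=\sum_ih_i^q\,\varepsilon_{l(i,j)-1}.\tag{3.5}$$

*Here $l(i,j)$ is the last stage up to $j$ in which $T_i$ is evaluated on that problem, or $1$ if there is none. Consequently,*

$$\mathcal E(n,k)\ge b\prod_{s=1}^k\Psi_q(d_s)^{1/q}.\tag{3.6}$$

*For $q=1$, the frozen iteration is therefore optimal up to the factor $1/b$.*

*Proof.* For each finite word $w$ over $\{1,\dots,p\}$ we use two coordinate vectors $e_w,f_w$, all distinct. Let $R$ exchange $e_w$ with $f_w$ and fix the other coordinates. Writing $x_w$ for the coefficient of $e_w$ in $x$, put

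$$T_ix=p^{-1}f_\emptyset+h_i\sum_wx_wf_{wi}.$$

Then $x^*=\sum h_we_w$, where $h_w$ is the product of the constants along $w$.

Take $x_0=0$. Place each coordinate vector only when an answer first needs it, at a new index outside the supports of all evaluation points so far. This is possible because supports are countable. At the end, place the remaining vectors outside the support of the output as well.

By induction, the words placed by the end of stage $j$ belong to $K_j$, where $K_0$ is empty and

$$K_j=K_{j-1}\cup\{\emptyset\}\cup\{wi:w\in K_{j-1},\ i\in I_j\}.$$

Now $wi\in K_j$ if and only if $w\in K_{l(i,j)-1}$. Hence the numbers $\|x^*\|^{-q}\sum_{w\notin K_j}h_w^q$ satisfy (3.5). The output has coefficient zero at $e_w$ for $w\notin K_n$, which proves the first assertion.

For (2.3), adding $S$ to every stage and $G$ to the first stage only enlarges $K_n$. A block of length $d$ then multiplies $\varepsilon_j$ by $\Psi_q(d)$. This function is decreasing, log-convex, and at least $b^q$. Separating the first block as in Theorem 3.3 gives (3.6). The last assertion follows from Remark 2.4. □

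## 4. Aggregated Proximal Point Algorithm

We return to Hilbert space. For a prescribed schedule, choose weights $w_{ij}\ge0$, with $w_{ij}=0$ for $i\notin I_j$. Put

$$W_{ij}=\sum_{l\le j}w_{il},\qquad C_j=\sum_ih_i^2W_{ij},\qquad H_j=\Big(\sum_iW_{ij}^{-1}\Big)^{-1}=\min_{y\in\Delta}\sum_iy_i^2W_{ij},\tag{4.1}$$

where $\Delta$ is the probability simplex and $H_j=0$ if some $W_{ij}$ vanishes. The weights are *admissible* if

$$C_j\le1+H_{j-1}\qquad(1\le j\le n).\tag{4.2}$$

Set $\gamma_j=H_j-H_{j-1}$ and $\pi_j=1+H_j-C_j$. For admissible weights, $0\le\gamma_j\le\pi_j$.

Taking $y_i=h_i/h$ shows that $H_j\le C_j/h^2$, so the admissible weights form a compact set. Let $\Pi(\mathcal I)\ge1$ be the maximum of the concave function $\pi_n$ on this convex set.

*Algorithm 4.1.* Let admissible weights be given.

*Step 1.* Choose $x_0\in X$, and put $Y_{i0}=0$ and $Z_0=0$.

*Step 2.* For $j=1,\dots,n$, compute

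$$Y_{ij}=Y_{i,j-1}+w_{ij}T_ix_{j-1},\qquad Z_j=H_j\sum_i\frac{Y_{ij}}{W_{ij}},\tag{4.3}$$

with $Z_j=0$ if $H_j=0$. If $\gamma_j=0$, put $z_j=0$ and $x_j=x_{j-1}$. Otherwise, put

$$z_j=\frac{Z_j-Z_{j-1}}{\gamma_j},\qquad x_j=\Big(1-\frac{\gamma_j}{\pi_j}\Big)x_{j-1}+\frac{\gamma_j}{\pi_j}Rz_j.\tag{4.4}$$

Stage $j$ evaluates only the $T_i$ with $i\in I_j$, all at the same point. Matching an algorithm to a worst-case problem by convex duality, as we do next, is familiar from performance estimation; see [12, 15].

**Theorem 4.2.** *For problem (2.5), Algorithm 4.1 satisfies*

$$\pi_n\|x_n-x^*\|^2\le\|x_0-x^*\|^2.\tag{4.5}$$

*Moreover, $\mathcal E(\mathcal I)=\Pi(\mathcal I)^{-1/2}$ for every prescribed schedule. Thus the algorithm with maximizing weights is exactly optimal.*

*Proof.* For $z\in X$, define

$$\Omega_j(z)=\inf\Big\{\sum_{l\le j}\sum_iw_{il}\|v_i-T_ix_{l-1}\|^2:\ v_1+\dots+v_p=z\Big\}.$$

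Completing the squares gives $\Omega_j(z)=H_j\|z\|^2-2\langle z,Z_j\rangle+\text{const}$. This also holds when some $W_{ij}$ is zero, since $\Omega_j$ is then constant.

The difference $\Omega_j-\Omega_{j-1}$ is a nonnegative quadratic with leading coefficient $\gamma_j$. When $\gamma_j>0$, its minimizer is $z_j$. Hence it is at least $\gamma_j\|z-z_j\|^2$. Sum this inequality at $z^*=\sum T_ix^*$, and use $v_i=T_ix^*$ in the infimum. This yields

$$\sum_{j=1}^n\gamma_j\|z_j-z^*\|^2\le\Omega_n(z^*)\le\sum_{j=1}^n(C_j-C_{j-1})\|x_{j-1}-x^*\|^2.\tag{4.6}$$

Since $Rz^*=x^*$ and $\pi_j-\gamma_j=\pi_{j-1}-C_j+C_{j-1}$, convexity of the squared norm gives

$$\pi_j\|x_j-x^*\|^2\le(\pi_{j-1}-C_j+C_{j-1})\|x_{j-1}-x^*\|^2+\gamma_j\|z_j-z^*\|^2.$$

Summing, and using (4.6) and $\pi_0=1$, proves (4.5).

For the lower bound, put $C_{n+1}=C_n$. The concave constraints (4.2) hold strictly at $w=0$. By Lagrange duality, there are $\lambda_0,\dots,\lambda_{n-1}\ge0$ and $\lambda_n=1$ such that

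$$\sum_{l=0}^n\lambda_l(1+H_l-C_{l+1})\le\Pi(\mathcal I)$$

for all nonnegative weights supported on the schedule. Taking $w=0$ gives $\sum\lambda_l\le\Pi(\mathcal I)$. By homogeneity and (4.1), every such $w$ also satisfies

$$\min_{y\in\Delta^{n+1}}\ \sum_{l=0}^n\lambda_l\Big(\sum_iy_{il}^2W_{il}-C_{l+1}\Big)\le0.$$

The expression is linear in $w$ and convex in $y$. The minimax theorem, applied to weights of total sum $1$, provides one $y$ that works for all $w$. The coefficient of each $w_{ij}$ is then nonpositive:

$$\sum_{l=j}^n\lambda_ly_{il}^2\le h_i^2\sum_{l=j-1}^n\lambda_l\qquad(i\in I_j).$$

This is (3.4) for $\xi_l=\sqrt{\lambda_l}$ and $(t_i)_l=y_{il}\xi_l$, extended by zero for $l>n$. Lemma 3.4 gives $\mathcal E(\mathcal I)^2\ge1/\sum\lambda_l\ge1/\Pi(\mathcal I)$. □

We can now prove the main result.

**Theorem 4.3.** *There are $c,C>0$, depending only on $a,b$, with the following property. Let $1\le k\le n$, and let $d_1,\dots,d_k$ be the balanced partition of $n$. Then*

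$$\mathcal E(n,k)\le C\prod_{s=1}^k\theta(d_s).\tag{4.7}$$

*Unless $\lfloor n/k\rfloor<d_*<\lceil n/k\rceil$, also $\mathcal E(n,k)\ge c\prod\theta(d_s)$. In particular, for all integers $d,k\ge1$,*

$$c\,\theta(d)^k\le\mathcal E(dk,k)\le C\,\theta(d)^k.\tag{4.8}$$

*Proof.* Outside the excluded case, either all $d_s\le d_*$ or all $d_s\ge d_*$. The lower bound then follows from Theorem 3.3 and Lemma 2.5(ii).

For the upper bound, let $\zeta=(\omega+\sigma)/2$ and

$$f(y)=\frac ba\,\frac{\cosh(y+\zeta)}{\cosh(y-\zeta)},\qquad D(y)=b\,\frac{\cosh(y+\zeta-\omega)}{\cosh(y-\zeta)}.$$

Both functions are strictly increasing. Identity (2.7) gives

$$a^2f(y)+b^2=D(y),\qquad \frac{f(y)}{1+f(y)}=D(y+\omega).\tag{4.9}$$

Put $v_s=\frac12\min\{(d_s-1)\omega,\sigma\}$. Direct substitution and Lemma 2.5(ii) give

$$\frac{D(v_s+\omega)}{D(-v_s)}=\theta(d_s)^{-2},\qquad \frac{f(-v_s)}{D(-v_s)}=\frac{\Lambda_s}a,\qquad \frac{f(v_s)}{D(v_s+\omega)}=\frac1{a\Lambda_s},\tag{4.10}$$

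where $\Lambda_s=\cosh(\zeta-v_s)/\cosh(\zeta-v_s-\omega)$. Since $\zeta-v_s\ge\omega/2$, we have $\Lambda_s\ge1$.

Divide the stages into consecutive blocks of lengths $d_1,\dots,d_k$. Evaluate $S$ in every stage and $G$ in the first stage of each block. Let

$$K_1=1,\qquad K_{s+1}=K_s\,\theta(d_s)^{-2},\qquad B_s=\frac{K_s}{D(-v_s)}=\frac{K_{s+1}}{D(v_s+\omega)}.$$

In block $s$, let $y$ run through $d_s$ equally spaced points from $-v_s$ to $v_s$. Their spacing is at most $\omega$. In the stage $j$ corresponding to $y$, put

$$W_{1j}=B_sf(y),\qquad W_{2j}=B_s.\tag{4.11}$$

These numbers do not decrease within a block. By (4.10), $W_{1j}$ is at most $K_{s+1}/a$ at the end of block $s$ and at least $K_{s+1}/a$ at the beginning of block $s+1$. Also $B_s\le B_{s+1}$, because $D$ is increasing. Thus (4.11) defines nonnegative weights supported on the schedule.

By (4.9), $C_j=B_sD(y)$ and $H_j=B_sD(y+\omega)$. Hence $C_1=1$, $C_{j+1}\le H_j$ within a block, and $C_{j+1}=K_{s+1}=H_j$ between blocks. The weights are therefore admissible. Finally,

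$$\pi_n\ge K_{k+1}\min_{0\le v\le\sigma/2}\Big(1-\frac{D(v)}{D(v+\omega)}\Big).$$

The minimum is positive and depends only on $a,b$, so (4.7) follows from (4.5). □

**Corollary 4.4.** *For (2.3), with two resolvent evaluations per evaluation of $G$, the optimal worst-case factor per evaluation of $G$ is*

$$\theta(2)=\begin{cases}b+\dfrac{a^2}{1-b},&a\ge b,\\[2mm] \dfrac b{1-a},&a\le b.\end{cases}\tag{4.12}$$

*With $Q=I$, exact evaluations, and any relaxation parameters in $[0,1]$, the algorithm of [1] has worst-case factor at least $a^2+ab+b>\theta(2)$ per iteration.*

*Proof.* Since $a\sinh\omega=b\sinh\sigma$, we have $d_*\le2$ if and only if $a\le b$. Lemma 2.5 and Theorem 4.3 give (4.12).

For $R=I$, $S=aI$, and $G=bI$, the algorithm of [1] reads

$$y_n=(1-\beta_n+\beta_n(a+b))x_n,\qquad x_{n+1}=(1-\alpha_n)x_n+\alpha_n(ay_n+bx_n).$$

Each iteration multiplies $x_n$ by at least $a(a+b)+b=\Psi_1(2)$, which exceeds $\theta(2)$ by Lemma 2.5(iv). □

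With many frozen summands, the advantage of Hilbert space is unbounded.

**Theorem 4.5.** *Let $h_i=h/p$, and let $\mathcal I$ evaluate one mapping per stage in cyclic order. Let $\vartheta>0$ be the unique solution of*

$$h\,e^{\vartheta}\,\frac{\sinh p\vartheta}{p\sinh\vartheta}=1.\tag{4.13}$$

*Then, for $n\ge p$ and $\delta=\ln(1/h)$,*

$$e^{-\vartheta n}\le\mathcal E(\mathcal I)\le(2\vartheta)^{-1/2}e^{-\vartheta(n-p)},\qquad \frac1\delta\le\frac1\vartheta\le\frac1\delta+\frac p{\sqrt{6\delta}}.\tag{4.14}$$

*In nonseparable $\ell_1$, the same schedule has $\mathcal E(\mathcal I)\ge e^{-2\delta(n+p-1)/(p+1)}$.*

*Proof.* The left side of (4.13) increases from $h$ to $\infty$, so $\vartheta$ is well defined.

Put $\xi_l=e^{-\vartheta l}$. For every integer $j\equiv i\pmod p$ and every $l\ge0$ with $j\le l<j+p$, put

$$(t_i)_l=\frac hp\,e^{-\vartheta(2j+p-2-l)}.$$

Equation (4.13) says that $\sum t_i=\xi$. For $j\ge1$, this block of $t_i$ is $h/p$ times $(\xi_{j-1},\dots,\xi_{j+p-2})$ in reverse order. So (3.4) holds with equality, and Lemma 3.4 gives the lower bound.

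For the upper bound, let $W_{ij}=c_0e^{2\vartheta l}$, where $l$ is the last stage up to $j$ that uses $i$, and let $W_{ij}=0$ if there is none. Choose $c_0$ so that $C_p=1$. For $j\ge p$, equation (4.13) gives $C_j=e^{2\vartheta(j-p)}$ and $H_j=e^{2\vartheta}C_j$. The weights are therefore admissible, and $\pi_n\ge2\vartheta e^{2\vartheta(n-p)}$. Now apply (4.5).

The bounds on $\vartheta$ follow from $1\le\sinh(p\vartheta)/(p\sinh\vartheta)\le e^{p^2\vartheta^2/6}$, which gives $\vartheta\le\delta\le\vartheta+p^2\vartheta^2/6$.

In $\ell_1$, recursion (3.5) becomes $\varepsilon_j=(h/p)\sum_{l=1}^p\varepsilon_{j-l}$, with $\varepsilon_j=1$ for $1-p\le j\le0$. Induction and the arithmetic–geometric mean inequality give $\varepsilon_j\ge h^{2(j+p-1)/(p+1)}$. □

*Remark 4.6.* When $p^2\delta\to0$, (4.14) gives $\vartheta/\delta\to1$. In Hilbert space, refreshing one summand per stage then yields asymptotically the same exponent as the Picard iteration, which refreshes all $p$. In nonseparable $\ell_1$, the exponent for this schedule is smaller than $\delta$ by a factor of at least $(p+1)/2$.

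*Remark 4.7.* The Hilbert space upper bounds use exact evaluations and the additivity of $N$, and the lower bounds concern deterministic methods. Randomized methods, the case $Q\ne I$, and the optimal rate for nonadditive $N$ are not treated. When $d_*$ is not an integer and $n/k$ lies strictly between $\lfloor d_*\rfloor$ and $\lceil d_*\rceil$, the bounds (3.2) and (4.7) remain valid but do not match.

## References

[1] H. G. Li, A. J. Xu, and M. M. Jin, "An Ishikawa-hybrid proximal point algorithm for nonlinear set-valued inclusions problem based on (A, η)-accretive framework," *Fixed Point Theory and Applications*, vol. 2010, Article ID 501293, 2010.

[2] H. Y. Lan, Y. J. Cho, and R. U. Verma, "Nonlinear relaxed cocoercive variational inclusions involving (A, η)-accretive mappings in Banach spaces," *Computers & Mathematics with Applications*, vol. 51, pp. 1529–1538, 2006.

[3] R. U. Verma, "A hybrid proximal point algorithm based on the (A, η)-maximal monotonicity framework," *Applied Mathematics Letters*, vol. 21, pp. 142–147, 2008.

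[4] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *Journal of Complexity*, vol. 8, pp. 153–175, 1992.

[5] K. Sikorski, *Optimal Solution of Nonlinear Equations*, Oxford University Press, 2001.

[6] J. Park and E. K. Ryu, "Exact optimal accelerated complexity for fixed-point iterations," in *Proceedings of the 39th International Conference on Machine Learning*, 2022.

[7] U. Jang and E. K. Ryu, "Higher-order derivatives do not accelerate the computation of fixed points," arXiv:2607.05947, 2026.

[8] M. Bravo, R. Cominetti, and J. Lee, "Minimax-optimal Halpern iterations for Lipschitz maps," arXiv:2601.15996, 2026.

[9] A. Frommer and D. B. Szyld, "On asynchronous iterations," *Journal of Computational and Applied Mathematics*, vol. 123, pp. 201–216, 2000.

[10] G. Lan, "Gradient sliding for composite optimization," *Mathematical Programming*, vol. 159, pp. 201–235, 2016.

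[11] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," in *Advances in Neural Information Processing Systems 29*, 2016.

[12] U. Jang, S. Das Gupta, and E. K. Ryu, "Computer-assisted design of accelerated composite optimization methods: OptISTA," arXiv:2305.15704, 2023.

[13] D. Davis, "SMART: the stochastic monotone aggregated root-finding algorithm," arXiv:1601.00698, 2016.

[14] E. C. Lance, "Some properties of nest algebras," *Proceedings of the London Mathematical Society*, vol. 19, pp. 45–68, 1969.

[15] Y. Drori and A. Taylor, "On the oracle complexity of smooth strongly convex minimization," *Journal of Complexity*, vol. 68, Article 101590, 2022.
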